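# A Short Proof for Network Design with Weighted Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected graph with non-negative edge costs and an integer-valued skew supermodular cut requirement, we seek a cheapest subgraph that meets the requirement and respects a bound on the weighted degree of each vertex. Fukunaga and Nagamochi gave a $(2,\,7+5\theta+2\kappa)$-approximation algorithm for this problem, and a $(1,\,4+3\theta+\kappa)$-approximation algorithm for spanning trees, each solving $O(|V|+|E|)$ linear programs. Here $\theta\ge0$ and $\kappa\in\{0,1\}$ are parameters of the instance.

We give a short, self-contained proof of both results, with the terms in $\theta$ removed. For networks, the laminar basis theorem and the redistribution of tokens are replaced by one process that merges minimal tight sets. A parity argument shows that every merge lowers a sum of truncated degrees by at least two.

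## 1 Introduction

Let $G=(V,E)$ be a loopless undirected graph, possibly with parallel edges. For $U\subseteq V$ and $F\subseteq E$, write $\delta(U;F)$ for the set of edges of $F$ with exactly one end in $U$. Suppose that each edge $e$ places a weight $w(e,v)\ge0$ on each of its ends $v$. The *weighted degree* of $v$ in $F$ is then $d_w(v;F)=\sum_{e\in\delta(v;F)}w(e,v)$. It models the load that the network $F$ puts on $v$.

Fukunaga and Nagamochi [3] divide $E$ into three classes $E_1,E_2,E_3$, which leave different freedom in choosing the weights. We call the weights of $e=uv$ *admissible* if

- they equal the given values $w_1(e,u)$ and $w_1(e,v)$, when $e\in E_1$;
- their sum is the given value $\mu(e)$, when $e\in E_2$;
- one is the given value $\nu(e)$ and the other is $0$, when $e\in E_3$.

A set function $f$ on $V$ is *skew supermodular* if all $S,T\subseteq V$ satisfy at least one of
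$$f(S)+f(T)\le f(S\cap T)+f(S\cup T),\qquad f(S)+f(T)\le f(S-T)+f(T-S).$$
An edge set $F$ is *$f$-connected* if $|\delta(U;F)|\ge f(U)$ whenever $\emptyset\ne U\subsetneq V$.

**Problem WDBoundedNetwork.** We are given $G$, the non-negative rational data $w_1,\mu,\nu$, costs $c:E\to\mathbb Q_+$, bounds $b:V\to\mathbb Q_+$, and a skew supermodular $f:2^V\to\mathbb N$. A solution is an $f$-connected set $F$ with admissible weights $w$. It is feasible if $d_w(v;F)\le b(v)$ for every $v$. The aim is a feasible solution of least cost $c(F)$.

In **WDBoundedTree**, $F$ must be a spanning tree, and costs may have either sign. An *$(\alpha,\beta)$-approximation algorithm* either reports correctly that the instance is infeasible, or returns a solution with $c(F)\le\alpha\,\mathrm{OPT}$ and $d_w(v;F)\le\beta b(v)$ for all $v$. The variants **MinimumWDNetwork** and **MinimumWDTree** have no costs or bounds, and ask to minimize $\max_v d_w(v;F)$.

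The report [3] does not state the condition $c\ge0$ for networks, although its authors do so in [4]. It is necessary: if the only edge is required and costs $-1$, no solution costs at most $2\,\mathrm{OPT}$.

Put $\kappa=0$ if $E_3=\emptyset$, and $\kappa=1$ otherwise. Let $\theta$ be the largest ratio between the bounds at the two ends of an edge of $E_2$, with $\theta=0$ if $E_2=\emptyset$. We prove the last column of the following table. Its first row contains the main theorem of [3].

| Problem | Ratio in [3] | Ratio proved here |
|---|---|---|
| WDBoundedNetwork | $(2,\ 7+5\theta+2\kappa)$ | $(2,\ 7+2\kappa)$ |
| WDBoundedTree | $(1,\ 4+3\theta+\kappa)$ | $(1,\ 3+\kappa)$ |
| MinimumWDNetwork, $E_2=\emptyset$ | $7+2\kappa$ | $7+2\kappa$ |
| MinimumWDNetwork | $12+2\kappa+\epsilon$ | $12+2\kappa$ |
| MinimumWDTree, $E_2=\emptyset$ | $4+\kappa$ | $3+\kappa$ |
| MinimumWDTree | $7+\kappa+\epsilon$ | $5+\kappa$ |

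All our algorithms take $O(L(|V|+|E|))$ time. As in [3], $L$ is the time to find a basic optimal solution of a linear program. Our programs consist of the tree constraints or the (residual) cut constraints, with $O(|V|+|E|)$ further variables and constraints.

### Previous Works

Iterative rounding is due to Jain [5]. Discarding the degree constraint of a vertex with few remaining edges is due to Lau, Naor, Salavatipour and Singh [6] and to Singh and Lau [13]. Our algorithms follow this scheme, as do those of [3] and Nutov's algorithms for weighted degrees in digraphs [12].

The hard step is to show that an extreme point always allows progress. For networks, [3] takes two arguments from [5] without reproving them. The first shows that a laminar family spans all tight cuts. The second redistributes tokens over that family, with cases according to the number of children of a set and their *co-requirements*. Louis and Vishnoi [10] write out such a case analysis for unit weights, and Lau and Zhou [7] unify and simplify the results for unit weights.

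Without degree bounds, shorter counts on the laminar family were found by Nagarajan, Ravi and Singh [11] and by Chekuri and Rukkanchanunt [2]. They use the fact that every tight constraint is a cut constraint with an integer right-hand side. This fails for weighted degree constraints.

Lemma 3 below replaces both arguments taken from [5]. It bounds the rank of the tight cuts by a sum in which each vertex degree is truncated at four, so a vertex of degree six has room for an arbitrary extra constraint. Its proof needs no laminar basis theorem and no cases on the number of children. A second simplification is to fix all weights before rounding. The three edge classes then play no part in the iterations, and $\theta$ disappears.

Several ingredients are borrowed:

- The uncrossing identity and the parity of co-requirements come from Jain's proof. Our truncation at two corresponds to its distinction between three and four tokens.
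- The case $j=0$ of our inequality (6) is a form of the local count in [11, 2]. We use that inequality in the other directions too, which is what permits truncation.
- Excluding individually oversized assignments from a relaxation goes back to Lenstra, Shmoys and Tardos [8].
- The rounding guarantee for trees with fixed weights is not new. It is a special case of a theorem of Linhares, Olver, Swamy and Zenklusen [9, Theorem 9], whose count builds on Bansal, Khandekar and Nagarajan [1]. We include that argument for completeness.

### Organization

Section 2 shows how to fix the weights and then treats spanning trees. Section 3 proves the main theorem, using only Lemma 1 from Section 2. Section 4 contains closing remarks.

## 2 Spanning Trees under Weighted Degree Bounds

For a vector $x$ indexed by an edge set $R$, write $x(D)=\sum_{e\in D}x(e)$ and $d_w(v;x)=\sum_{e\in\delta(v;R)}w(e,v)x(e)$. Let $r$ be the rank function of the graphic matroid of $G$, which is integer-valued and submodular. Define
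$$P_{\mathrm T}=\{x\in[0,1]^E : x(E)=|V|-1,\ \ x(D)\le r(D)\text{ for all }D\subseteq E\},$$
$$P_{\mathrm N}=\{x\in[0,1]^E : x(\delta(U;E))\ge f(U)\text{ for all }\emptyset\ne U\subsetneq V\}.$$
Their integer points are the spanning trees and the $f$-connected sets, respectively. In the next two lemmas, $P$ is whichever polytope belongs to the problem at hand.

**Lemma 1.** *For either degree-bounded problem, one linear program either proves infeasibility or yields $x^0\in P$ and weights $w$, admissible on the support of $x^0$, such that*
$$c\cdot x^0\le\mathrm{OPT},\qquad d_w(v;x^0)\le(1+\kappa)b(v),\qquad w(e,v)\le b(v)$$
*for every vertex $v$ and every edge $e$ at $v$.*

*Proof.* Introduce a variable $t(e,v)\ge0$ for each end $v$ of each edge $e=uv$. Minimize $c\cdot x$ over $x\in P$ subject to
$$\begin{aligned}t(e,v)&=w_1(e,v)x(e)&&\text{if }e\in E_1,\\ t(e,u)+t(e,v)&=\mu(e)x(e)&&\text{if }e\in E_2,\\ t(e,u)+t(e,v)&=\nu(e)x(e)&&\text{if }e\in E_3,\end{aligned}\tag{1}$$
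$$\sum_{e\in\delta(v;E)}t(e,v)\le b(v),\tag{2}$$
$$t(e,v)\le b(v)x(e),\qquad\text{and}\qquad t(e,v)=0\ \text{ if }e\in E_3\text{ and }\nu(e)>b(v).\tag{3}$$
A feasible solution $(F,w)$ gives a feasible point: take the incidence vector of $F$, with $t=w$ on $F$ and $t=0$ elsewhere. So the program is a relaxation.

Let $(x^0,t)$ be optimal, and put $w=0$ outside the support of $x^0$. On a support edge in $E_1\cup E_2$, put $w(e,v)=t(e,v)/x^0(e)$. On a support edge in $E_3$, give all of $\nu(e)$ to one end $v$ with $t(e,v)\ge\nu(e)x^0(e)/2$. These weights are admissible by (1), and $w(e,v)\le b(v)$ by (3). In every case $w(e,v)x^0(e)\le(1+\kappa)t(e,v)$, so (2) gives the remaining bound. □

The following version is needed only for minimizing the maximum weighted degree.

**Lemma 2.** *For a feasible instance of MinimumWDTree or MinimumWDNetwork, at most $|E|+1$ linear programs yield $x^0\in P$ and weights $w$, admissible on its support, with $d_w(v;x^0)\le(1+\kappa)\mathrm{OPT}$ for all $v$. Every weight is at most $2\,\mathrm{OPT}$, and at most $\mathrm{OPT}$ if $E_2=\emptyset$.*

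*Proof.* For $e=uv$, let $\lambda(e)$ be $\max\{w_1(e,u),w_1(e,v)\}$, $\mu(e)/2$ or $\nu(e)$, according to its class. Any solution containing $e$ has value at least $\lambda(e)$.

For each $\lambda\in\{0\}\cup\{\lambda(e):e\in E\}$, minimize a variable $\tau\ge\lambda$ subject to $x\in P$, $t\ge0$, (1), (2) with $b\equiv\tau$, and $x(e)=0$ whenever $\lambda(e)>\lambda$. Keep the result with the smallest $\tau$. The largest $\lambda(e)$ in an optimal solution (or $0$, if that solution is empty) is among the values tried, so $\tau\le\mathrm{OPT}$.

Define $w$ as in Lemma 1. Then $d_w(v;x^0)\le(1+\kappa)\tau$. The weights are at most $\lambda\le\tau$ on $E_1\cup E_3$, and at most $2\lambda$ on $E_2$. □

From now on $w$ is fixed. Let $m(v)$ be the largest weight $w(e,v)$ at $v$, or $0$ if $v$ is isolated.

**Algorithm for rounding to a tree**

**Input:** $x^0\in P_{\mathrm T}$, weights $w$ and costs $c$.

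**Output:** A spanning tree $F$.

**Step 1:** Set $x:=x^0$ and $A:=V$.

**Step 2:** Set $R:=\{e:0<x(e)<1\}$. Remove from $A$ every $v$ with $\sum_{e\in\delta(v;R)}(1-x(e))\le2$. If $R=\emptyset$, return $F=\{e:x(e)=1\}$.

**Step 3:** Replace $x$ by a cheapest extreme point of
$$Q_{\mathrm T}=\{y\in P_{\mathrm T}: y(e)=x(e)\text{ for }e\notin R,\ \ d_w(v;y)\le d_w(v;x)\text{ for }v\in A\},$$
and go to Step 2.

**Theorem 1.** *If the algorithm halts, it returns a spanning tree $F$ in the support of $x^0$ with $c(F)\le c\cdot x^0$ and $d_w(v;F)\le d_w(v;x^0)+2m(v)$ for all $v$.*

*Proof.* The current $x$ lies in $Q_{\mathrm T}$, so Step 3 is well defined and does not raise the cost. Integral coordinates never change. At the moment $v$ leaves $A$, we have $d_w(v;x)\le d_w(v;x^0)$. Raising all the fractional coordinates to $1$ would add at most $2m(v)$ to $d_w(v;x)$. □

It remains to show that the algorithm makes progress.

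**Theorem 2.** *Every extreme point $y$ of $Q_{\mathrm T}$ has $y(e)\in\{0,1\}$ for some $e\in R$, or $\sum_{e\in\delta(v;R)}(1-y(e))\le2$ for some $v\in A$.*

*Proof.* Suppose not. Since $R\ne\emptyset$ and every edge has two ends, we get $|A|<\sum_{e\in R}(1-y(e))=|R|-y(R)$.

Call $D\subseteq E$ tight if $y(D)=r(D)$. The sets $\emptyset$ and $E$ are tight, and by submodularity so are unions and intersections of tight sets. Take a maximal chain $\emptyset=D_0\subsetneq\dots\subsetneq D_k=E$ of tight sets, and put $B_i=D_i-D_{i-1}$. For tight $D$, the set $D_{i-1}\cup(D\cap D_i)$ is tight, so it equals $D_{i-1}$ or $D_i$. Thus $D$ is a union of sets $B_i$.

Each $y(B_i)$ is an integer, and $y$ is integral outside $R$. Hence $y(B_i\cap R)\ge1$ whenever $B_i$ meets $R$. The tight sets therefore give at most $y(R)$ independent equations in the $|R|$ free variables. As $y$ is extreme, $|R|\le y(R)+|A|$, a contradiction. □

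**Corollary 1.** *In $O(L(|V|+|E|))$ time, WDBoundedTree can be approximated within $(1,3+\kappa)$, and MinimumWDTree within $5+\kappa$, or within $3+\kappa$ if $E_2=\emptyset$.*

*Proof.* By Theorem 2, each Step 3 is followed by a decrease of $|R|+|A|$. Apply Theorem 1 to the output of Lemma 1, or to that of Lemma 2 with $c=0$. □

## 3 Survivable Networks under Weighted Degree Bounds

The algorithm keeps a set $F$ of chosen edges, a set $R$ of undecided edges, and a vector $x$ indexed by $R$.

**Algorithm for rounding to a network**

**Input:** $x^0\in P_{\mathrm N}$, weights $w$ and costs $c\ge0$.

**Output:** An $f$-connected set $F$.

**Step 1:** Set $x:=x^0$, $R:=E$ and $F:=\emptyset$.

**Step 2:** Move every edge with $x(e)\ge1/2$ from $R$ to $F$, and delete from $R$ every edge with $x(e)=0$. Restrict $x$ to $R$. If $R=\emptyset$, return $F$.

**Step 3:** Set $A:=\{v:|\delta(v;R)|\ge6\}$. Let $Q_{\mathrm N}$ be the set of $y\in[0,1]^R$ such that
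$$y(\delta(U;R))\ge f(U)-|\delta(U;F)|\qquad\text{for all }\emptyset\ne U\subsetneq V\tag{4}$$
and $d_w(v;y)\le d_w(v;x)$ for all $v\in A$. Replace $x$ by a cheapest extreme point of $Q_{\mathrm N}$, and go to Step 2.

**Theorem 3.** *If the algorithm halts, it returns an $f$-connected set $F$ in the support of $x^0$ with $c(F)\le2c\cdot x^0$ and $d_w(v;F)\le2d_w(v;x^0)+5m(v)$ for all $v$.*

*Proof.* The vector $x$ satisfies (4) throughout. Hence $x\in Q_{\mathrm N}$ in Step 3, and the final $F$ is $f$-connected. Neither Step 2 nor Step 3 increases $c(F)+2\sum_{e\in R}c(e)x(e)$, which gives the cost bound.

Likewise, $d_w(v;F)+2d_w(v;x)$ does not increase in Step 2, nor in Step 3 when $v\in A$. So $d_w(v;F)\le2d_w(v;x^0)$ holds when Step 2 first leaves at most five edges of $R$ at $v$. Those edges add at most $5m(v)$. □

We now turn to termination. Let $\chi_U$ denote the incidence vector of the cut of $U$ in the graph under consideration. In any graph, checking one edge at a time gives the coordinatewise inequalities
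$$\chi_S+\chi_T\ge\chi_{S\cap T}+\chi_{S\cup T},\qquad\chi_S+\chi_T\ge\chi_{S-T}+\chi_{T-S}.\tag{5}$$

The next lemma is the core of the proof. It involves neither weights nor degree bounds.

**Lemma 3.** *Let $(V,R)$ be a loopless graph with $R\ne\emptyset$, and write $\delta(U)=\delta(U;R)$. Let $g:2^V\to\mathbb Z$ be skew supermodular, and let $y\in(0,1/2)^R$ satisfy $y(\delta(U))\ge g(U)$ for all $U\subseteq V$. Call $U$ tight if equality holds. Then the dimension $\rho$ of the span of $\{\chi_U:U\text{ tight}\}$ satisfies*
$$2\rho<\sum_{v\in V}\min\{|\delta(v)|,4\}.$$

*Proof.* We maintain a partition of $V$, some of whose parts are marked, and a subspace $W\subseteq\mathbb R^R$. At first the parts are unmarked singletons and $W=\{0\}$. Repeat the following operation as long as possible.

> **Merge.** Among the tight unions of parts $S$ with $\chi_S\notin W$, choose an inclusion-minimal one. Replace the parts inside $S$ by the single marked part $S$, and replace $W$ by the span of $W$ and $\chi_S$.

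A merge may simply mark a singleton. Every marked part is tight and has its vector in $W$.

**(i) There are exactly $\rho$ merges.** We claim that, at all times, $W$ and the vectors of the tight unions of parts together span the vectors of all tight sets. This holds initially.

Suppose that a tight union of parts $T$ ceases to be a union of parts when $S$ is merged. Then $S\cap T$ and $S-T$ are both proper subsets of $S$. Choose $(T',T'')$ to be $(S\cap T,S\cup T)$ or $(S-T,T-S)$ so that $g(S)+g(T)\le g(T')+g(T'')$. By (5),
$$g(S)+g(T)=y\cdot(\chi_S+\chi_T)\ge y\cdot(\chi_{T'}+\chi_{T''})\ge g(T')+g(T''),$$
so equality holds throughout. Thus $T'$ and $T''$ are tight and, since $y>0$,
$$\chi_T=\chi_{T'}+\chi_{T''}-\chi_S.$$
Here $\chi_{T'}\in W$ by the minimality of $S$, the vector $\chi_S$ joins $W$, and $T''$ is a union of the new parts. This proves the claim.

When the process stops, $W$ is therefore the span of all tight cuts. Each merge raises its dimension by one, which proves (i).

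**(ii) Each merge lowers a potential by at least two.** For a part $X$, define
$$\begin{aligned}a(X)&=|\delta(X)|,&p(X)&=\min\{a(X),4\}&&\text{if $X$ is unmarked},\\ a(X)&=|\delta(X)|-2g(X),&p(X)&=\min\{a(X),2\}&&\text{if $X$ is marked}.\end{aligned}$$
The potential is the sum of $p(X)$ over all parts.

Put $z=\mathbf 1-2y\in(0,1)^R$. A marked part has $a(X)=z\cdot\chi_X$. An unmarked part has $a(X)\ge z\cdot\chi_X$, with equality only if $\chi_X=0$. So for every part, $a(X)\ge z\cdot\chi_X\ge0$, and $a(X)=z\cdot\chi_X$ implies $\chi_X\in W$.

Consider a merge of the parts $X_1,\dots,X_k$ into the new marked part $X_0$. Write $a_i,p_i,\chi_i$ for the corresponding quantities, $0\le i\le k$, and let $W$ be the space before the merge. The sets $V-X_0,X_1,\dots,X_k$ partition $V$, so each edge lies in exactly zero or two of the $k+1$ cuts. It follows that $\sum_{i\ne j}\chi_i\ge\chi_j$ for each $j$. Since $a_i\equiv|\delta(X_i)|\pmod 2$, it also follows that $a_0+\dots+a_k$ is even.

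For each marked $X_j$, including $X_0$, we have
$$\sum_{i\ne j}a_i\ \ge\ z\cdot\sum_{i\ne j}\chi_i\ \ge\ z\cdot\chi_j\ =\ a_j.$$
Equality in the first step forces $\chi_1,\dots,\chi_k\in W$. Equality in the second forces $\sum_{i\ne j}\chi_i=\chi_j$, because $z>0$. Together they would give $\chi_0\in W$, contrary to the choice of $X_0$. So one step is strict, and parity gives
$$\sum_{i\ne j}a_i\ \ge\ a_j+2\qquad\text{whenever $X_j$ is marked.}\tag{6}$$

We must show that $p_1+\dots+p_k\ge p_0+2$. Since $p_0\le2$, we may assume $p_1+\dots+p_k\le3$. Then $p_i=a_i$ for each unmarked $X_i$. If $X_j$ is marked and $j\ge1$, adding (6) for $0$ and for $j$ gives $\sum_{i\ne0,j}a_i\ge2$. Hence $\sum_{i\ne0,j}p_i\ge2$, so $p_j\le1$ and $p_j=a_j$ as well. Now (6) for $0$ gives
$$p_1+\dots+p_k=a_1+\dots+a_k\ge a_0+2\ge p_0+2,$$
which proves (ii).

The potential starts at $\sum_v\min\{|\delta(v)|,4\}>0$. It is still positive after each merge, since $\chi_0\ne0$ gives $a_0=z\cdot\chi_0>0$. The lemma follows from (i) and (ii). □

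**Theorem 4.** *Every extreme point $y$ of $Q_{\mathrm N}$ has a coordinate that is $0$ or at least $1/2$.*

*Proof.* We may assume $f(\emptyset)=f(V)=0$. To see this, replace $f$ by the symmetric function $\bar f$ that is $0$ on $\emptyset$ and $V$ and equals $\max\{f(U),f(V-U)\}$ elsewhere. This does not change $Q_{\mathrm N}$, and $\bar f$ is skew supermodular. Indeed, for a symmetric function, complementing $S$ or $T$ only interchanges the two defining inequalities. If one of the four regions determined by $S$ and $T$ is empty, we may thus assume $S\cap T=\emptyset$, and the second inequality is an identity. Otherwise we may assume $\bar f(S)=f(S)$ and $\bar f(T)=f(T)$, and an inequality is inherited from $f$.

By (5) applied in $(V,F)$, the function $g(U)=f(U)-|\delta(U;F)|$ is skew supermodular. Suppose that $y\in(0,1/2)^R$. Every vertex of $A$ has degree at least six, so Lemma 3 gives
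$$2\rho<\sum_{v\in V}\min\{|\delta(v;R)|,4\}\le2|R|-2|A|.$$
The constraints tight at $y$ thus have rank at most $\rho+|A|<|R|$, and $y$ is not extreme. □

**Corollary 2 (main theorem).** *In $O(L(|V|+|E|))$ time, WDBoundedNetwork with non-negative costs can be approximated within $(2,7+2\kappa)$, and hence within $(2,7+5\theta+2\kappa)$. In the same time, MinimumWDNetwork can be approximated within $12+2\kappa$, or within $7+2\kappa$ if $E_2=\emptyset$.*

*Proof.* By Theorem 4, each Step 3 is followed by a decrease of $|R|$, so the algorithm solves at most $|E|$ linear programs. Applied to the output of Lemma 1, Theorem 3 gives $c(F)\le2\,\mathrm{OPT}$ and
$$d_w(v;F)\le2(1+\kappa)b(v)+5b(v)=(7+2\kappa)b(v).$$
The weights are admissible because $F$ lies in the support of $x^0$. For MinimumWDNetwork, use Lemma 2 and $c=0$ instead. □

## 4 Concluding Remarks

The proof of Theorem 4 uses only the number of degree constraints, and not their coefficients. When there are none, it proves Jain's theorem. It also covers $q$ fixed non-negative weight functions at once: keep all $q$ constraints at each vertex with at least $2q+4$ undecided edges. Lemma 3 then gives $\rho+q|A|<|R|$, and Theorem 3 holds for each weight function with $2q+3$ in place of $5$. We do not claim that the constants in Corollaries 1 and 2 are best possible.
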